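# Exact pairwise dominance properties for the single machine weighted mean squared deviation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single machine problem of minimizing the weighted squared deviation of the completion times from a common due date. Pereira and Vásquez (2017) gave sufficient conditions under which two jobs cannot appear in a given order. We give conditions that are necessary and sufficient: for two jobs and two integer starting times relative to the due date, they decide whether some instance has an optimal schedule that places the jobs there. They cover every placement except the non-adjacent ones whose first job starts before the due date and ends at or after it, and at most four others per ordered pair. In particular, they settle the early and the tardy range considered in previous work. For two early jobs with $p_i>p_j$, the weight ratio $w_i/w_j$ up to which $i$ must precede $j$ rises from $1$ to $p_i(p_i+2p_j)/(p_j(p_j+2p_i))$, and no larger value is valid for all due dates.

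*Keywords:* Scheduling; Single machine; Common due date; Dominance properties; Valid inequalities

## 1. Introduction

An instance of the weighted mean squared deviation problem (WMSDP) consists of a due date $d\in\mathbb N$ and a set of jobs. Job $j$ has a positive integer processing time $p_j$ and a positive rational weight $w_j$. The jobs run one at a time, without preemption, from non-negative starting times, and the objective is to minimize $\sum_j w_j(C_j-d)^2$. The problem models Just-in-Time production and is NP-hard even with equal weights (Bagchi, Sullivan, & Chang, 1987; Kubiak, 1993). Exact methods therefore benefit from rules that discard a schedule by looking at just two of its jobs.

Such rules were obtained by Pereira and Vásquez (2017), whose notation we follow. We write $i\prec_{g[y,y']}j$ if no optimal schedule satisfies $y\le C_j-p_j\le C_i-p_i-p_j\le y'$. This is a *global* dominance property; a *local* one concerns adjacent jobs only. The better order of two adjacent jobs started at time $d+\tau$ is governed by

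$$\phi_{ij}(d+\tau)=\frac{p_i(2\tau+p_i+2p_j)}{p_j(2\tau+p_j+2p_i)} .$$

Let $p_i>p_j$. Their Corollary 1 leaves three gaps.

- Before the due date, the longer job is shown to precede the shorter one globally only if $w_i/w_j\le 1$.
- After the due date, if $\phi_{ij}(t^*)=w_i/w_j$ for some $t^*\ge d$, only a local property is given before $t^*$.
- No property is given for pairs that are not entirely on one side of the due date.

**Contributions of this work.** Theorem 1 gives explicit conditions on two jobs and their starting times that hold in every optimal schedule. For integer starting times they are exact: whenever they hold, we construct an instance with an optimal schedule that places the two jobs in this way. The theorem covers both ranges of Pereira and Vásquez, where it is exact for each fixed due date. It also covers adjacent jobs anywhere, pairs whose second job is in process at the due date, and, apart from at most four placements, pairs with the due date strictly between them. It does not cover non-adjacent pairs whose first job starts before $d$ and ends at or after $d$.

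Corollary 1 derives three closed-form rules for $p_i>p_j$.

1. Before the due date, the threshold $1$ can be replaced by $\phi_{ij}(d)>\max\{1,p_i/(2p_j)\}$. This is the best threshold that is valid for all due dates.
2. After the due date, the local property on $[d,t^*)$ is global on $[d,t^*-p_j/2]$.
3. After the due date, if $t^*$ exists and $i$ precedes $j$, the distance between the two jobs is explicitly bounded.

**Related work.** For the objective $\sum_j w_jC_j^2$, Szwarc, Posner, and Liu (1988) studied the critical time at which the order of two adjacent jobs reverses. Höhn and Jacobs (2012) proved a global rule conjectured by Mondal and Sen (2000). Bansal, Dürr, Thang, and Vásquez (2017) showed, for every convex power cost, that local dominance at all times implies global dominance. They also showed by an example that this implication fails on an initial interval; the second rule above bounds the extent of that failure.

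Two of our tools come from Bansal et al.: comparing the ways of moving two jobs around the block between them, and adding insertion inequalities with telescoping multipliers. What we add is the identification of the extremal blocks, which makes the conditions exact. Among later studies, Jorquera-Bravo and Vásquez (2022) measure how much local properties reduce the search space, and Nasini and Nessah (2025) develop lower bounds and cutting planes for the weighted variance problem. We know of no earlier exact characterization, as a function of position, for non-adjacent jobs.

**Outline of the paper.** Section 2 proves the structural and dominance properties. Section 3 expresses them as inequalities for the time-indexed formulation, and Section 4 concludes.

## 2. Structural and dominance properties

Fix a job $a$ with processing time $p$ and weight $u$, and a job $b$ with processing time $q$ and weight $v$. A schedule has *placement* $(t,K)$ if $a$ starts at time $d+t$ and $b$ starts $K\ge0$ time units after $a$ ends. Relative to the due date, the end of $a$, the start of $b$ and the end of $b$ are

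$$c=t+p,\qquad s=c+K,\qquad e=s+q.$$

The placement is *attainable* if it occurs in an optimal schedule of some instance containing $a$ and $b$. A rule that uses only the two jobs and their placement can discard precisely the placements that are not attainable.

Let $F_t(\pi)$ be the cost of a sequence $\pi$ run without idle time from $d+t$. It does not depend on $d$. We call $\pi$ *$t$-optimal* if no permutation of its jobs has smaller $F_t$. A *witness* for $(t,K)$ is a sequence $B$ of jobs, of total processing time $K$, such that $aBb$ is $t$-optimal.

### 2.1. Structural properties

**Property 1.** *Every attainable placement has a witness. Conversely, let $t$ be an integer and let $(t,K)$ have a witness. Then, for every sufficiently large $d$, the placement occurs in an optimal schedule of an instance with due date $d$. If $t\ge0$ or $e\le0$, this holds for every due date with $d+t\ge0$.*

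**Proof.** An optimal schedule has no idle time between jobs (Pereira & Vásquez, 2017, Property 1). Hence the jobs between $a$ and $b$ form a witness.

Conversely, let $B$ be a witness, and let $w_0$ be the least weight in $aBb$. Add a job $g$ of length $d+t$, omitting it if this length is zero. We first choose $w_g$ so that $gaBb$ is a cheapest sequence run without idle time from time $0$. It suffices to force $g$ into the first position.

- If $t\ge0$, job $g$ costs $w_gt^2$ when it is first and at least $w_g(t+1)^2$ otherwise. Take $w_g$ large.
- If $e\le0$, all jobs end in $[0,d]$. Moving $g$ to the front saves at least $w_0$ on the jobs it passes, and costs at most $w_gd^2$. Take $w_g$ small.
- In general, take $w_g=1$ and $d$ large. Any other first job costs at least $w_0(d-p-K-q)^2$, which exceeds $t^2+F_t(aBb)$.

Now add a job $g'$ of weight $1$ and large length $M>d$. The sequence $gaBbg'$ started at $0$ costs $M^2+O(M)$. A schedule in which a job of weight $w$ follows $g'$ costs at least $(1+w)(M-d)^2$. So $g'$ is last in every optimal schedule.

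Suppose the machine is idle for a total time $\varepsilon>0$ between $0$ and the start of $g'$. Removing all idle time saves at least $2\varepsilon(M-d)$ on $g'$ and adds at most $2\varepsilon dw$ to any other job of weight $w$. For large $M$ this is an improvement. Thus $gaBbg'$, started at $0$, is optimal. □

We next show that only special witnesses need to be examined. Before the due date, a single job suffices.

**Lemma 1.** *Let $K\ge1$ and $s\le0$. If $(t,K)$ has a witness, then $ahb$ is $t$-optimal for a single job $h$ of length $K$ and some real weight $W>0$.*

**Proof.** Let the witness $B$ have total weight $W_0$. Let $d+m$ be its weighted mean completion time in $aBb$, so that $m\le s$. The five other arrangements of $a$, $b$ and the block $B$ shift the block by some $y\in\{q,-p,q-p\}$. This changes the cost of the block by $W_0y(2m+y)$. Replacing $B$ by $h$ does not affect the costs of $a$ and $b$, so it suffices to find $W>0$ with

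$$Wy(2s+y)\ge W_0y(2m+y)\qquad\text{for } y\in\{q,-p,q-p\}. \tag{1}$$

If $2s+q-p<0$, take $W=W_0(2m+q-p)/(2s+q-p)\ge W_0$. The left side of (1) minus the right side is then $(W-W_0)y(y-q+p)$, which equals $0$ or $(W-W_0)pq$.

If $2s+q-p\ge0$, then $q\ge p$, and (1) holds at $y=q-p$ for all $W\ge W_0$. At $y=q$ and $y=-p$ the coefficient of $W$ is positive, so a large $W$ works. □

After the due date, the extremal witnesses consist of unit jobs. A *unit block* $U$ is a sequence of $K$ jobs of length $1$ with weights $\mu_1,\dots,\mu_K\ge0$. An order of $a$, $b$ and these jobs is *aligned* if it keeps the unit jobs in their given order.

**Lemma 2.** *Let $t\ge0$.*

1. *If $(t,K)$ has a witness, then $aUb$ is a cheapest aligned order for some unit block $U$.*
2. *If $aUb$ is a cheapest aligned order and its weights $\mu_1\ge\dots\ge\mu_K>0$ are rational, then $U$ is a witness.*

**Proof.** Cut each job of the witness into unit pieces. Give its weight to the last piece and weight zero to the others. In an aligned order, whenever $a$ or $b$ directly follows a piece of weight zero, interchange the two. Since $t\ge0$, this does not increase the cost. When no such interchange remains, no original job is interrupted, so the cost is at least that of $aUb$. This proves the first claim.

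For the second, sorting the unit jobs by non-increasing weight within the positions they occupy never increases the cost. □

### 2.2. Dominance properties

Define

$$P(\tau)=p(2\tau+p),\qquad Q(\tau)=q(2\tau+q),$$

$$D(\tau)=F_\tau(ba)-F_\tau(ab)=uQ(\tau+p)-vP(\tau+q).$$

The placement $(t,0)$ has a witness exactly when $D(t)\ge0$. In Properties 2 to 5 we assume that $K$ is a positive integer.

**The second job starts by the due date.** Put $x=-e$ and $\Delta(y)=y(2x+y)$. Note that

$$\Delta(y+y')=\Delta(y)+\Delta(y')+2yy'. \tag{2}$$

Let $h$ have length $K$ and weight $W$. After subtracting $(u+v+W)x^2$, the six orders of $a,h,b$ cost

$$\begin{aligned}
ahb&:\ u\Delta(K+q)+W\Delta(q), &\qquad bha&:\ v\Delta(K+p)+W\Delta(p),\\
hab&:\ u\Delta(q)+W\Delta(p+q), & hba&:\ v\Delta(p)+W\Delta(p+q),\\
abh&:\ u\Delta(K+q)+v\Delta(K), & bah&:\ v\Delta(K+p)+u\Delta(K).
\end{aligned} \tag{3}$$

**Property 2.** *Let $s\le0$. If $(t,K)$ has a witness, then for some $W>0$ the value of $ahb$ is smallest in (3). The converse holds for integer $t$.*

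**Proof.** Necessity is Lemma 1. For integer $t$, the condition consists of five linear inequalities in $W$ with rational coefficients. If they have a positive solution, they have a positive rational one, and then $h$ is a witness. □

**The first job starts at or after the due date.** For $\tau\ge0$ let

$$\alpha(\tau)=\frac{u(2\tau+2p-1)}{P(\tau)},\qquad \beta(\tau)=\frac{v(2\tau+2q-1)}{Q(\tau)},$$

$$E(\tau)=2\tau+2p+2q-1,\qquad \psi(\tau)=\frac{P(\tau+q)}{Q(\tau+p)}.$$

These definitions give

$$\alpha(\tau+q)-\beta(\tau+p)=\frac{E(\tau)D(\tau)}{P(\tau+q)\,Q(\tau+p)}, \tag{4}$$

together with four elementary facts.

- (F1) The functions $\alpha$ and $\beta$ are positive and non-increasing.
- (F2) $0<E(\tau)\le\min\{P(\tau+q),Q(\tau+p)\}$.
- (F3) If $p\ge q$, then $\psi$ is non-decreasing and $\psi\ge1$.
- (F4) If $p<q$, then $P/Q$ is non-decreasing and $P/Q\le1$.

Put $\tau_k=t+k$. Suppose that in an aligned order $a$ directly precedes unit job $k$. Interchanging them changes the cost by

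$$\begin{cases}P(\tau_k)\,(\alpha(\tau_k)-\mu_k)&\text{if $b$ comes later},\\ P(\tau_k+q)\,(\alpha(\tau_k+q)-\mu_k)&\text{if $b$ comes earlier}.\end{cases} \tag{5}$$

Likewise, moving $b$ past unit job $k$ changes the cost by

$$\begin{cases}Q(\tau_k)\,(\beta(\tau_k)-\mu_k)&\text{if $a$ comes later},\\ Q(\tau_k+p)\,(\beta(\tau_k+p)-\mu_k)&\text{if $a$ comes earlier}.\end{cases} \tag{6}$$

We write $U_k$ for the first $k$ jobs of $U$ and $\bar U_k$ for the rest. The *excess* of an order is its cost minus $F_t(aUb)$.

**Property 3.** *Let $t\ge0$ and $p\ge q$, and put $\omega_k=E(\tau_k)/Q(\tau_k+p)$. If $(t,K)$ has a witness, then*

$$\Psi_K:=D(t)+\sum_{k=1}^K\omega_kD(\tau_k)\ge0. \tag{7}$$

*The converse holds for integer $t$.*

**Proof.** Take $U$ from Lemma 2, and let $J_k\ge0$ be the excess of $aU_kb\bar U_k$. Then $J_K=0$, and (6) gives

$$J_{k-1}-J_k=Q(\tau_k+p)(\mu_k-\beta(\tau_k+p)).$$

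To reach $bUa$ from $abU$, interchange $a$ and $b$ and then move $a$ to the end. By (4) and (5), the excess of $bUa$ is

$$J_0+\Psi_K-\sum_{k=1}^K\psi(\tau_k)(J_{k-1}-J_k)
=\Psi_K-(\psi(\tau_1)-1)J_0-\sum_{k=1}^{K-1}\bigl(\psi(\tau_{k+1})-\psi(\tau_k)\bigr)J_k.$$

This excess is non-negative, and by (F3) it is at most $\Psi_K$. Hence (7) holds.

Conversely, assume (7) and set $\mu_k=\beta(\tau_k+p)$. These weights are positive, rational and non-increasing. By Lemma 2 it suffices to show that every aligned order has non-negative excess. Since $D(\tau)=Q(\tau+p)(u-v\psi(\tau))$, fact (F3) shows that once $D$ is negative it stays negative.

Suppose first that $b$ precedes $a$. By (6) and (F1), moving $b$ to the front does not increase the cost. The result is an order $bU_ka\bar U_k$, whose excess is $\Psi_k$ by (4) to (6). If $D(\tau_k)\ge0$, every term of $\Psi_k$ is non-negative. Otherwise $\Psi_k\ge\Psi_K\ge0$.

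Suppose now that $a$ precedes $b$. By (6), moving $b$ to the position directly after $a$ leaves the cost unchanged, and gives an order $U_kab\bar U_k$. If $D(\tau_k)<0$, interchanging $a$ and $b$ gives a cheaper order of the kind already treated. Otherwise $D(\tau_l)\ge0$ for all $l\le k$. Then (F1) and (4) give $\alpha(\tau_l)\ge\alpha(\tau_l+q)\ge\mu_l$, so the excess $\sum_{l=1}^kP(\tau_l)(\alpha(\tau_l)-\mu_l)$ is non-negative. □

When the shorter job comes first, the condition is given by a recurrence. Let $P_k,Q_k,\alpha_k,\beta_k$ denote the values of the four functions at $\tau_k$, and define

$$G_0=0,\qquad G_k=\alpha_k-\beta_k+\min\left\{\frac{P_{k-1}}{P_k}G_{k-1},\ \frac{Q_{k-1}}{Q_k}G_{k-1}\right\}. \tag{8}$$

**Property 4.** *Let $t\ge0$ and $p<q$. If $(t,K)$ has a witness, then*

$$D(\tau_K)+\min\{P_KG_K,\ Q_KG_K\}\ge0. \tag{9}$$

*The converse holds for integer $t$.*

**Proof.** For $X,Y\ge0$ and $0<\eta\le\eta'$ we have

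$$\eta X-\eta'Y\le\min\{\eta(X-Y),\ \eta'(X-Y)\},\quad\text{with equality if }XY=0. \tag{10}$$

By (F4), we may use (10) with $(\eta,\eta')=(P_{k-1}/P_k,\,Q_{k-1}/Q_k)$ and with $(\eta,\eta')=(P_K,Q_K)$.

*Necessity.* Take $U$ from Lemma 2. Let $I_k\ge0$ be the excess of $U_ka\bar U_kb$, and let $H_k\ge0$ be the excess of $U_kb\bar U_ka$. Then $I_0=0$ and $H_K=I_K+D(\tau_K)$. By (5) and (6),

$$\mu_k=\alpha_k-\frac{I_k-I_{k-1}}{P_k}=\beta_k-\frac{H_k-H_{k-1}}{Q_k}. \tag{11}$$

Put $R_k=I_k/P_k-H_k/Q_k$. Then $R_0\le0$, and (11) gives

$$R_k=\alpha_k-\beta_k+\frac{I_{k-1}}{P_k}-\frac{H_{k-1}}{Q_k}.$$

By (10) and induction, $R_k\le G_k$ for all $k$. Applying (10) once more,

$$-D(\tau_K)=I_K-H_K\le\min\{P_KR_K,Q_KR_K\}\le\min\{P_KG_K,Q_KG_K\}.$$

*Sufficiency.* Now define $I_k=P_k\max\{G_k,0\}$ and $H_k=Q_k\max\{-G_k,0\}$. Thus $I_0=H_0=0$ and $I_kH_k=0$. By (8) and the equality case of (10), the two expressions in (11) agree. We use them to define the rational weights $\mu_k$.

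If $I_k=0$, then $\mu_k\ge\alpha_k>0$ and, for $k<K$, $\mu_{k+1}\le\alpha_{k+1}\le\alpha_k$. If $H_k=0$, the same holds with $\beta$ in place of $\alpha$. So the weights are positive and non-increasing, and only aligned orders need to be examined.

Let
$$A_k=F_t(aU_kb\bar U_k),\qquad A'_k=F_t(bU_ka\bar U_k),\qquad m_k=\min\{A_k,A'_k\}.$$
Consider an aligned order in which the earlier of $a,b$ follows $l$ unit jobs and the later follows $k\ge l$ of them. By (5), (6) and (11), it costs $A_k+I_l$ if $a$ is the earlier job, and $A'_k+H_l$ otherwise. In both cases it costs at least $m_k$. Taking $l=k$ also shows that

$$A'_k+H_k=A_k+I_k+D(\tau_k). \tag{12}$$

We claim that $m_{k-1}\ge m_k$ for $1\le k\le K$. Suppose $I_k=0$. Then $\mu_k\ge\alpha_k\ge\alpha(\tau_k+q)$, so (5) gives $A'_{k-1}\ge A'_k\ge m_k$. Moreover, by (6), (4) and (F2),

$$A_{k-1}-A_k=Q(\tau_k+p)\bigl(\mu_k-\beta(\tau_k+p)\bigr)\ge\frac{E(\tau_k)}{P(\tau_k+q)}D(\tau_k)\ge\min\{0,D(\tau_k)\}.$$

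By (12), $A_k+D(\tau_k)\ge A'_k$. Hence $A_{k-1}\ge m_k$ as well. If instead $H_k=0$, the same argument applies with the roles of $a$ and $b$ exchanged, which replaces $D$ by $-D$. This proves the claim.

Every aligned order therefore costs at least $m_K$. By (12) and the equality case of (10), $A'_K-A_K$ is the left side of (9). So $m_K=A_K=F_t(aUb)$, and $U$ is a witness. □

*Remark.* Lemma 2 and Properties 3 and 4 use only that the cost is increasing, together with (4) to (6) and (F1) to (F4). For integer $t\ge0$ and real weights, they therefore extend to every cost function $f$ whose increments $\delta(\tau)=f(\tau)-f(\tau-1)$ are positive and log-concave. This includes the powers $f(\tau)=\tau^\kappa$, $\kappa\ge1$, studied by Bansal et al. (2017). One sets $P(\tau)=f(\tau+p)-f(\tau)$, $\alpha(\tau)=u\delta(\tau+p)/P(\tau)$ and $E(\tau)=\delta(\tau+p+q)$, and defines $Q,\beta$ similarly. The monotonicity statements hold because, by log-concavity, a sum of earlier increments divided by a sum of later ones is non-decreasing in $\tau$.

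**The due date lies between the two jobs.** Here the only obstruction we meet is the interchange of two jobs of equal length.

**Property 5.** *Let $c<0<s$, and assume that $c\le-3$ or $s\notin\{p,p-q\}$. If $(t,K)$ has a witness, then*

$$p\ne q\quad\text{or}\quad (u-v)(e^2-c^2)\ge0. \tag{13}$$

*The converse holds for integer $t$.*

**Proof.** If $p=q$, then $F_t(bBa)-F_t(aBb)=(u-v)(e^2-c^2)$ for every $B$. This proves necessity.

For the converse, put $\rho=0$ if $s\notin\{p,p-q\}$. Otherwise choose $\rho\in\{1,2\}$ with $\rho\le s$ such that $s-\rho$ is zero or lies outside $\{p,p-q\}$. Such a choice exists: take $\rho=s$ if $s\le2$, and note that otherwise at most one of $s-1,s-2$ lies in that set. In all cases $\rho<-c$.

Let $B=h_1h_2h_3$ have lengths $-c,\ \rho,\ s-\rho$ and weights $M^3,M^2,M$, omitting any job of length zero. All squared deviations are integers bounded independently of $M$. For large $M$, a $t$-optimal order therefore minimizes the squared deviations of $h_1,h_2,h_3$ lexicographically.

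Thus $h_1$ ends at the due date. The jobs before it have total length $p$ and end at least $-c$ time units early. Since $\rho<-c$, job $h_2$ directly follows $h_1$. Job $h_3$ cannot precede $h_1$, because its length is neither $p$ nor $p-q$, so it comes next. The order is therefore $aBb$, or possibly $bBa$ when $p=q$. By (13), $aBb$ is $t$-optimal. □

Combining Properties 1 to 5 gives the main result.

**Theorem 1 (the exact dominance properties).** *Let $t$ be real and let $K\ge0$ be an integer. If $(t,K)$ lies in one of the ranges below and violates the corresponding condition, then it occurs in no optimal schedule of any instance.*

| Range | Condition |
|---|---|
| $K=0$ | $D(t)\ge0$ |
| $K\ge1$, $s\le0$ | $ahb$ is smallest in (3) for some $W>0$ |
| $K\ge1$, $t\ge0$, $p\ge q$ | (7) |
| $K\ge1$, $t\ge0$, $p<q$ | (9) |
| $c<0<s$, with $c\le-3$ or $s\notin\{p,p-q\}$ | (13) |

*Conversely, if $t$ is an integer and the condition of its range holds, then $(t,K)$ is attainable. When $t\ge0$ or $e\le0$, it is then attainable with any prescribed due date satisfying $d+t\ge0$.*

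The integer placements outside the table are those with $K\ge1$ and $t<0\le c$, and the at most four with $c\in\{-1,-2\}$ and $0<s\in\{p,p-q\}$.

We now state three consequences in the notation of the introduction.

**Corollary 1.** *Let $p_i>p_j$ and $r=w_i/w_j$.*

*(a) Let $x_0\ge0$ be an integer. If*
$$r\le\frac{p_i(2x_0+p_i+2p_j)}{p_j(2x_0+p_j+2p_i)}=\phi_{ij}(d+x_0),$$
*then $i\prec_{g[0,\,d-p_i-p_j-x_0]}j$. If $r$ is larger, then for every sufficiently large $d$ this property fails in some instance.*

*In (b) and (c), assume $\phi_{ij}(d)\le r<p_i/p_j$, and let $t^*\ge d$ satisfy $\phi_{ij}(t^*)=r$.*

*(b) $i\prec_{g[d,\,t^*-p_j/2]}j$.*

*(c) If, in an optimal schedule, $i$ starts at time $S_i\ge d$ and $j$ starts $K\ge0$ time units after $i$ ends, then*
$$S_i+\frac{K(K+1)}{2p_j+4K}\le t^*.$$

**Proof.** (a) Take $a=j$ and $b=i$, so that $p<q$ and $r=v/u$. Suppose a placement with $x=-e\ge x_0$ is attainable. Put

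$$\lambda=\frac{\Delta(p)+2pq}{\Delta(q)+2pq}=\frac1{\phi_{ij}(d+x)}\in(0,1).$$

Since $\phi_{ij}$ increases on $[d,\infty)$, the hypothesis gives $u\ge\lambda v$. By Theorem 1, for some $W$ the value of $ahb$ in (3) is at most the values of $bha$ and $hba$; when $K=0$, take $W=0$. Add these two inequalities with multipliers $\lambda$ and $1-\lambda$. By (2), $\lambda\Delta(p)+(1-\lambda)\Delta(p+q)=\Delta(q)$, so $W$ cancels. Using $u\ge\lambda v$, we obtain

$$\lambda\Delta(K+q)\le\lambda\Delta(K+p)+(1-\lambda)\Delta(p).$$

But the left side minus the right side equals $2pq(1-\lambda)+2\lambda K(q-p)>0$, a contradiction.

Now let $r>\phi_{ij}(d+x_0)$ and take $x=x_0$, so that $u<\lambda v$. Put $\xi=v/(\Delta(q)+2pq)$ and $W=\xi K^2$. Divide the values in (3) by $K^2$ and let $K\to\infty$:

- the value of $ahb$ tends to $u+\xi\Delta(q)$;
- the values of $bha$, $hab$ and $hba$ tend to $\xi\Delta(p+q)=\lambda v+\xi\Delta(q)$;
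- the values of $abh$ and $bah$ tend to $u+v$.

The first limit is strictly the smallest. Fix a large $K$. By Theorem 1, the placement is attainable for every $d\ge x_0+p+q+K$.

(b) Again take $a=j$ and $b=i$. Put $\gamma=w_jp_i-w_ip_j>0$ and $\theta=t^*-d$, so that $D(\tau)=2\gamma(\tau-\theta)$. Let $t\ge0$ and $\zeta:=\theta-\tau_K\ge p/2$. Then $D(\tau_K)=-2\gamma\zeta<0$, which settles the case $K=0$.

For $K\ge1$, expanding the definitions gives

$$P_kQ_k(\alpha_k-\beta_k)=(2\tau_k-1)D(\tau_k)+2pq(\gamma+u-v).$$

We have $u<v$, because $r\ge\phi_{ij}(d)>1$. For $1\le k\le K$ the right side is therefore at most $2\gamma(pq-(2k-1)\zeta)$. Using (8), the bound $Q_k>q^2$, and the midpoint inequality for the convex function $y\mapsto\max\{0,pq-2\zeta y\}$, we get

$$P_KG_K\le\sum_{k=1}^KP_k(\alpha_k-\beta_k)<\frac{2\gamma}{q^2}\int_0^\infty\max\{0,pq-2\zeta y\}\,dy=\frac{\gamma p^2}{2\zeta}\le2\gamma\zeta.$$

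So (9) fails.

(c) Take $a=i$ and $b=j$. Now $q=p_j$ and, with $\gamma,\theta$ as above, $D(\tau)=2\gamma(\theta-\tau)$. Condition (7), which also covers $K=0$, reads

$$(\theta-t)\Bigl(1+\sum_{k=1}^K\omega_k\Bigr)\ge\sum_{k=1}^Kk\,\omega_k.$$

Since $1/q\le\omega_k\le2/q$, it implies $\theta-t\ge K(K+1)/(2q+4K)$. □

Part (a) reveals a difference between the two sides of the due date. If $r\le p_i/p_j$, then $i$ precedes $j$ locally throughout the early range, because the opposite adjacent order requires $r\ge\Delta(p_i)/\Delta(p_j)>p_i/p_j$. Hence, for $\phi_{ij}(d)<r\le p_i/p_j$ and large $d$, local dominance on the whole early range does not imply global dominance. On the whole tardy range it does, by Bansal et al. (2017).

For a small example, take $d=11$ and jobs $j,h,i$ with (length, weight) equal to $(1,1),(8,20),(2,2)$. Started at time $0$, the order $jhi$ costs $180$, and the other orders cost $182$, $182$, $184$, $226$ and $228$. After the long final job of Property 1 is added, the optimal schedule begins with $jhi$.

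## 3. Valid inequalities

In the time-indexed formulation (Sousa & Wolsey, 1992; Pereira & Vásquez, 2017), a binary variable $z_{j,y}$ indicates that job $j$ starts at the integer time $y$. For jobs $a,b$ and an integer $t$, let $\mathcal K_{ab}(t)$ be the set of gaps $K$ within the horizon that Theorem 1 excludes.

**Property 6.** *Every schedule that is optimal among those with integer starting times satisfies*

$$z_{a,d+t}+\sum_{K\in\mathcal K_{ab}(t)}z_{b,\,d+t+p+K}\le1. \tag{14}$$

**Proof.** Such a schedule has no idle time between consecutive jobs. Otherwise we could improve it by delaying the earlier job by one unit, if that job ends before $d$, or else by advancing the later job by one unit. The jobs between $a$ and $b$ therefore form a witness, and the necessary conditions of Section 2.2 apply. Since $b$ starts only once, (14) follows. □

For fixed $a$, $b$ and $t$, the quantities $\Psi_K$ and $G_K$ are computed incrementally, and the other tests take constant time. Building (14) thus takes a constant number of arithmetic operations per gap examined.

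The optimal schedules constructed in Property 1 have integer starting times. Consequently, in the ranges $t\ge0$ and $e\le0$, the inequalities (14) contain every conflict between two starting times that holds for the given two jobs and due date regardless of the remaining jobs.

## 4. Conclusions

We have determined which integer placements of two early jobs, or of two jobs starting at or after the due date, can occur in an optimal schedule of the WMSDP. The characterization extends to the placements around the due date listed in Theorem 1. In the first two ranges, any stronger dominance property for integer starting times must use information about the other jobs.

The characterization remains open for non-adjacent pairs whose first job starts before the due date and ends at or after it, and for the at most four exceptional placements. We have not tested the inequalities (14) computationally, so their effect on the running time of a branch-and-cut method remains to be measured.
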